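# The Price of Scoring in Individually Fair Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A ranking policy is individually fair if it treats similar queries similarly. Although this is a constraint on whole queries, fair policies are usually built by scoring each item separately. We determine what this costs. Allow the scoring rule a Lipschitz constant $C$ times that of an arbitrary listwise competitor. For conditionally independent items under any fair metric, we show that the worst-case loss in the total relevance of the top $k$ items is exactly an explicit Poisson expression $\Lambda(C)$. It is finite for every $C>1$, so the loss is bounded uniformly in $k$ and the list length. Moreover, $\Lambda(2)=e^{-2}$ and $\Lambda(C)\sim 1/(4C^2)$. One isotonic regression attains the bound at all cutoffs simultaneously. For i.i.d. items, the loss falls to $e^{-C+O(\sqrt C)}$. In contrast, fair Plackett–Luce policies can lose almost all the utility at the top position, for every $C$.

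## 1 Introduction

Most information retrieval systems rank by scoring items one at a time and sorting. Without fairness constraints, the probability ranking principle (Robertson, 1977) justifies this design: when relevance depends on an item's own features, sorting by expected relevance is optimal.

Bower et al. (2021) brought individual fairness (Dwork et al., 2012) to learning-to-rank (LTR). Their framework combines two ingredients:

1. fairness on queries: candidate sets that are close in an optimal transport distance should be ranked similarly;
2. models on items: each item is scored separately, and a ranking is sampled from the scores.

It is not clear that the second ingredient suits the first. A listwise policy sees the whole query, so it can spend its limited sensitivity on the comparisons that matter there. A score must be chosen without knowing the competition.

In this paper, we ask how much utility is lost by scoring. We (i) find the exact worst-case loss as a function of the slack in the Lipschitz constant and (ii) give one scoring rule that attains it. With no slack, the loss in the top $k$ can be of order $\sqrt k$. With any fixed slack, it is bounded. With a factor of two, it is at most $e^{-2}\approx0.135$ of one relevant item.

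### 1.1 Related work

The closest question is that of Singh et al. (2026), who show by counterexamples that scoring misses optimal trade-offs between utility and *group* fairness. We study individual fairness across queries, and we obtain an upper bound for all instances that matches our counterexamples.

Devic et al. (2024) show that sorting independently sampled labels, as proposed by Singh et al. (2021), is stable. Lemma A.1(a) is a variant of their result. Goldberg et al. (2026) study top-$k$ selection under a Lipschitz condition essentially the same as ours. They show that a clipped linear lottery has near-minimax regret and improves on softmax sampling. Bairaktari et al. (2023) show that this lottery is optimal for fairness within one cohort, and we use it in our lower bound. Chawla and Jagadeesan (2022) study a related stability condition in auctions.

The regret bounds of Goldberg et al. compare with the unconstrained optimum and require Lipschitz utilities. In contrast, we compare with the best *fair* policy on each instance. We also allow relevance to disagree arbitrarily with the fair metric, as it may when data are biased.

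The case of no slack is a correlation gap bound (Agrawal et al., 2012; Yan, 2011). The relaxation behind such bounds imposes the budget $k$ only in expectation. It can overestimate the optimum by order $\sqrt k$ even when fairness is vacuous, so it cannot give our main theorem. The optimality conditions we use for isotonic regression are classical (Robertson et al., 1988).

## 2 Problem formulation

Let $\mathcal X$ be a measurable space of items with a fair pseudometric $d$. All functions are assumed measurable. A query is a tuple $q=(x_1,\dots,x_n)$. A policy $\pi(\cdot\mid q)$ is a distribution on rankings that is equivariant under relabeling the items. Let $p_i^k(q)$ be the probability that item $i$ is in the top $k$.

**Assumption A1.** Given the query, the expected relevance of item $i$ is $f(x_i)$, where $f:\mathcal X\to[0,1]$.

The top-$k$ utility, and the utility for position weights $w_1\ge\dots\ge w_n\ge w_{n+1}=0$, are
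$$U_k(\pi)\triangleq\mathbb E\sum_i p_i^k(q)f(x_i),\qquad U_w(\pi)\triangleq\sum_k(w_k-w_{k+1})U_k(\pi).$$
Discounted cumulative gain (DCG) is the case $w_k=1/\log_2(k+1)$.

We call $\pi$ **$L$-fair** if, for all $q,q'$,
$$\max_k\frac1{2n}\sum_i|p_i^k(q)-p_i^k(q')|\le\frac Ln\sum_i d(x_i,x_i').\tag{1}$$
If $q'$ is listed along an optimal matching, the right side is $L\,d_{\mathcal Q}(q,q')$, where $d_{\mathcal Q}$ is the transport distance of Bower et al. With the left side as the output distance, their regularizer is therefore at most $L\varepsilon$ for every query distribution.

Since $\sum_ip_i^k=k$, condition (1) implies that
$$x_i\mapsto p_i^k(q)\text{ is $L$-Lipschitz when the other items are fixed.}\tag{2}$$

**Assumption A2.** The space $\mathcal X$ is partitioned into finitely many strata at mutual distance at least $1/L$, and each stratum $\sigma$ carries a distribution $\mu_\sigma$. The strata of the $n$ items have an arbitrary joint law. Given their strata, the items are drawn independently from the corresponding $\mu_\sigma$.

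Strata can represent search contexts or candidate pools that the metric regards as dissimilar. A single stratum gives i.i.d. items, as in the synthetic experiment of Bower et al.

### 2.1 Fair ranking via pointwise scores

A **pointwise rule** assigns a distribution $\nu_x$ on $\mathbb R$ to each item $x$. It draws scores independently and sorts them in decreasing order, breaking ties with independent uniform variables. Plackett–Luce is the case of a deterministic score plus Gumbel noise. For $C\ge1$, the price of scoring is
$$\operatorname{Gap}(C)\triangleq\sup\Big\{\sup_{\pi\ L\text{-fair}}U_k(\pi)-\sup_{\pi'\text{ pointwise and }CL\text{-fair}}U_k(\pi')\Big\}.$$
The outer supremum is over all $L,n,k$ and all instances satisfying A1 and A2. The rule $\pi'$ may be tailored to the instance and to $n,k$. Restricting to one stratum defines $\operatorname{Gap}_{\rm iid}(C)$.

## 3 Algorithm

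We give each item a lottery ticket $z\in(0,1)$. Call a score $S(x,z)$ **$L$-isotonic** if
$$z'-z\ge L\,d(x,x')\quad\Longrightarrow\quad S(x',z')\ge S(x,z).$$
Thus a sufficiently better ticket always makes up for the difference between two items. In each stratum, we solve
$$\min\big\{\mathbb E\,(f(X)-S(X,Z))^2:\ S\text{ is $L$-isotonic with values in }[0,1]\big\},\tag{3}$$
where $X\sim\mu_\sigma$ and $Z$ is an independent uniform variable. By A2, no constraint links different strata.

> **Algorithm 1: $\mathrm{IsoSort}_L$**
> 1. Solve (3) once in each stratum to obtain $S$.
> 2. Given a query, draw independent uniform tickets $z_1,\dots,z_n$.
> 3. Sort the items by $S(x_i,z_i)$, breaking ties uniformly.

Problem (3) is convex and does not involve $n$, $k$ or $w$.

**Proposition 3.1.** *$\mathrm{IsoSort}_L$ is $L$-fair at every list length. Among pointwise rules with this property, it maximizes $U_w$ for all $n$ and $w$.*

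The fairness guarantee holds for any $L$-isotonic score, so it does not depend on solving (3) accurately.

## 4 Theoretical Results

We now compare scoring with arbitrary listwise policies. Throughout, $N_a$ and $N_b'$ denote independent Poisson variables with means $a$ and $b$. Define
$$\ell(j,\lambda)\triangleq j+\lambda-\mathbb E\min\{j+N_{C\lambda},\,N'_{C(j+\lambda)}\},\qquad
\Lambda(C)\triangleq\sup_{j\in\mathbb Z_{\ge0},\ \lambda\ge0}\ell(j,\lambda).$$

**Theorem 4.1.** *For every $C>1$, $\operatorname{Gap}(C)=\Lambda(C)$. Moreover, if A1 and A2 hold, then for every $L$-fair policy $\pi$ and all position weights $w$,*
$$U_w(\mathrm{IsoSort}_{CL})\ge U_w(\pi)-w_1\Lambda(C).$$

The upper bound uses only property (2) of the competitor. The next result describes the constant.

**Proposition 4.2.** *We have $\Lambda(C)\le\frac{C}{4(C-1)}$ and $\Lambda(2)=e^{-2}$. As $C\downarrow1$, $\Lambda(C)=\Theta(\frac1{C-1})$. As $C\to\infty$, $\Lambda(C)\sim\frac1{4C^2}$.*

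In particular, doubling the Lipschitz constant brings one fixed score within $e^{-2}$ of the DCG of every $L$-fair policy, however long the list.

The quadratic decay comes from exchanges that help only when one item is unexpectedly good *and* another is unexpectedly bad. With i.i.d. items, these losses are offset by gains on other queries.

**Theorem 4.3.** *We have $\operatorname{Gap}_{\rm iid}(2)=e^{-2}$, and $\operatorname{Gap}_{\rm iid}(C)=\Theta(\frac1{C-1})$ as $C\downarrow1$. For all sufficiently large $C$,*
$$e^{-C}\le\operatorname{Gap}_{\rm iid}(C)\le2e^{-C+2\sqrt C}.$$

Finally, without slack we recover the usual correlation gap.

**Proposition 4.4.** *If A1 and A2 hold and $\pi$ is $L$-fair, then*
$$U_k(\mathrm{IsoSort}_L)\ge\Big(1-\frac{k^ke^{-k}}{k!}\Big)U_k(\pi).$$
*No $L$-fair pointwise rule guarantees a larger factor, even for i.i.d. items. The additive loss can be of order $\sqrt k$, so $\operatorname{Gap}(1)=\infty$.*

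Section 5 constructs the lower bounds, and the appendix completes the proofs. The main step writes a competitor's selection probability as an average of functions that are $C$ times steeper. This removes the metric and leaves an extremal problem for Bernoulli variables, which we solve exactly.

## 5 Worst-case instances

In this section $L=1$. We first solve (3) on a stratum with two items $x_0,x_1$, where $f(x_i)=i$ and $\mu(x_1)=\rho$. Let $\kappa<1$ be their distance times the Lipschitz constant of the score. The solution is
$$S(x_1,z)=1\ \text{ for }z\ge1-\kappa,\qquad S(x_0,z)=0\ \text{ for }z\le\kappa,\qquad S=\rho\ \text{ elsewhere}.\tag{4}$$
Indeed, this score is isotonic. It is optimal even under only the constraints $S(x_1,z)\le S(x_0,z+\kappa)$, which involve disjoint pairs of points. Thus the score reveals the relevance with probability $\kappa$ and otherwise reports the mean.

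### 5.1 The extremal instances

**Instance.** Fix $C\ge1$, $j$, $\lambda$, and $0<\delta<1/(2C)$. There is an upper stratum $\{x_0^+,x_1^+\}$ and a lower stratum $\{x_0^-,x_1^-\}$, with relevance given by the subscript. Distances are $\delta$ within strata and $1$ across strata. A query has $K$ items from each stratum, $k=K+j$, and
$$\mu_+(x_0^+)=\frac{\lambda}{\delta K},\qquad\mu_-(x_1^-)=\frac{j+\lambda}{\delta K}.$$

**A listwise policy.** Let $g$ take the values $0,\delta,1-\delta,1$ on $x_0^-,x_1^-,x_0^+,x_1^+$. It is $1$-Lipschitz. Let $p_i$ be $g(x_i)-\tau$ clipped to $[0,1]$, with $\tau$ chosen so that $\sum_ip_i=k$. Draw a $k$-set with these marginals, symmetrically in the labels. Rank it first, and order both it and its complement uniformly.

Raising one $g(x_i)$ by $\eta$ raises $p_i$ by at most $\eta$ and weakly lowers the other marginals. Hence (1) holds at cutoff $k$. At any other cutoff, the marginals are affine functions of the $p_i$ with slope in $[0,1]$. So the policy is $1$-fair.

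All the differences $p_i-g(x_i)$ have the same sign. Also, $\sum_ig(x_i)$ has mean $k$ and variance at most $\delta(j+2\lambda)$. Therefore
$$U_k(\pi)\ge\mathbb E\sum_ig(x_i)f(x_i)-\mathbb E\Big|\sum_ig(x_i)-k\Big|\ge K-\frac\lambda\delta+j+\lambda-\sqrt{\delta(j+2\lambda)}.$$

**Pointwise rules.** By Lemma A.1, a rule that is $C$-fair at length $n$ is $C_n$-fair at every length, where $C_n=C+3n^{-1/3}/\delta$. By Proposition 3.1, it suffices to evaluate (4) with $\kappa=C_n\delta$.

Let $Y^+$ count upper items with score $0$, and let $Y^-$ count lower items with score $1$. As $K\to\infty$, these independent binomials converge in law to $N_{C\lambda}$ and $N'_{C(j+\lambda)}$, with bounded second moments. The stratum means satisfy $\rho_+\to1$ and $\rho_-\to0$.

Let $A(t)$ count all scores above $t$, and let $A^+(t)$ count those in the upper stratum. For $\rho_-<t<\rho_+$,
$$\min\{k,A(t)\}-A^+(t)=\min\{j+Y^+,Y^-\}.$$
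For other $t\in(0,1)$, the left side is at most $j+Y^++Y^-$. Since $\int_0^1\mathbb EA^+(t)\,dt=K-\lambda/\delta$, formula (7) of the appendix bounds the utility of the rule by
$$K-\frac\lambda\delta+\mathbb E\min\{j+N_{C\lambda},N'_{C(j+\lambda)}\}+o(1).$$

**Results.** Let $K\to\infty$ and then $\delta\to0$. When $\lambda=0$, the same computation works with the upper stratum deleted and $k=j$. We obtain
$$\operatorname{Gap}(C)\ge\ell(j,\lambda),\qquad\operatorname{Gap}_{\rm iid}(C)\ge\ell(j,0)=\mathbb E(j-N_{Cj})_+.\tag{5}$$

### 5.2 Plackett–Luce policies

Take one two-item stratum with distance $\delta=1/(6C)$ and $\mu(x_1)=6C/n$, where $n>6C$. Under $\mathrm{IsoSort}_1$, each item has score $1$ with probability $1/n$. Hence $U_1\ge1-1/e$.

Now consider a $C$-fair Plackett–Luce policy, and let $\omega$ be the ratio of the weights of $x_1$ and $x_0$. The sum $\sum_{k<n}p_1^k$ is the expected number of items ranked below item 1. Summing (2) over $k<n$, with all competitors equal to $x_0$, gives
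$$\frac\omega{1+\omega}\le\frac12+C\delta=\frac23.$$
So $\omega\le2$. A query with $m$ relevant items then has a relevant first item with probability at most $2m/n$, and $U_1\le12C/n$. No fixed slack makes Plackett–Luce competitive.

### 5.3 Dependent items

Some independence is necessary. Take three classes at mutual distance $1$, each containing a relevant and an irrelevant item at distance $0$. A query pairs the relevant item of a uniformly random class $c\in\mathbb Z_3$ with the irrelevant item of class $c+1$.

The policy "$c$ beats $c+1$", with uniform ties within a class, is $1$-fair and has $U_1=1$. For a $C$-fair pointwise rule, winning probabilities depend only on the classes. The three cyclic probabilities sum to at most $2$, since sorted scores cannot form a cycle. Thus $U_1\le2/3$ for every $C$.

## 6 Conclusion

We determined the exact price of scoring items separately under a query-level fairness constraint. Any fixed slack in the Lipschitz constant bounds this price uniformly over list lengths and cutoffs, and one isotonic regression attains the bound. Our utility guarantees are for population distributions and additive metrics such as DCG. They do not cover estimation error or per-query normalization. The exact value of $\operatorname{Gap}_{\rm iid}(C)$ for general $C$ remains open.

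## A Proofs of Theoretical Results

In utility comparisons, we condition on the strata, so the items are independent. The case $k=n$ is trivial. We repeatedly use the following fact.

**(P)** If $g$ is concave on $\mathbb Z_{\ge0}$ with at most linear growth, then $\mathbb Eg(N_y)\le\mathbb Eg(\mathrm{Bernoulli}(y))$ for $y\in[0,1]$, and $a\mapsto\mathbb Eg(N_a)$ is concave.

The first claim follows from $g(m)\le g(0)+m(g(1)-g(0))$. The second holds because the second derivative is the expected second difference of $g$.

### A.1 Pointwise rules

**Lemma A.1.** *Write $G_t(x)=\nu_x((t,\infty))$.*

*(a) If every $G_t$ is $L$-Lipschitz, the rule is $L$-fair at every length.*

*(b) If the rule is $L$-fair at length $n$, then $|G_t(x)-G_t(x')|\le L\,d(x,x')+3n^{-1/3}$.*

*Proof.* (a) It suffices to change one item. Condition on the other scores and on all tie-breakers. The top-$k$ set takes one of two values, differing by one exchange, according to whether this item's score lies in an open or closed half-line. The probability of that event changes by at most $L\,d(x,x')$, which gives (1).

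(b) Let $k=\lceil nG_t(x')+n^{2/3}\rceil$. If $k\ge n$, the upper bound on $G_t(x)-G_t(x')$ is trivial. Otherwise, start with $n$ copies of $x'$, so that $p_1^k=k/n$, and replace the first by $x$. By Chebyshev's inequality, at least $k$ other scores exceed $t$ with probability at most $n^{-1/3}/4$. So (2) gives
$$G_t(x)-n^{-1/3}/4\le k/n+L\,d(x,x').$$
Exchange $x$ and $x'$ to finish. ∎

**Lemma A.2.** *Problem (3) has a solution $S$. Let $s_t(x)=\mathbb P(S(x,Z)>t)$. Then $s_t$ is $L$-Lipschitz. In each stratum, $\mathbb E[f(X)\mid S]=S$, and every $L$-Lipschitz $u:\mathcal X\to[0,1]$ satisfies*
$$\mathbb E[u(X)f(X)]\le\mathbb E[S\,\mathbf 1\{Z>1-u(X)\}]=\int_0^1\mathbb E\min\{u(X),s_t(X)\}\,dt.\tag{6}$$

*Proof.* The feasible set is convex. It is closed in $L^2$, since the pointwise limsup along an almost surely convergent subsequence is isotonic. So a minimizer exists. Clipping to $[0,1]$ does not increase the loss, so $S$ also minimizes over all bounded isotonic functions.

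For Lipschitz $\psi$ and small $|\epsilon|$, the function $S+\epsilon\psi(S)$ is isotonic. Hence $\mathbb E[(f-S)\psi(S)]=0$, which gives $\mathbb E[f\mid S]=S$. The function $I=\mathbf 1\{z>1-u(x)\}$ is also isotonic. Hence $\mathbb E[(f-S)I]\le0$, which is the inequality in (6).

The set $\{z:S(x,z)>t\}$ is an upper interval of length $s_t(x)$, which gives the equality in (6). Shifting this interval by $L\,d(x,x')$ shows that $s_t(x')\ge s_t(x)-L\,d(x,x')$. ∎

Since $\mathbb E[f\mid S]=S$, the utility of IsoSort is the expected sum of the $k$ largest scores $S_i=S(x_i,z_i)$. That is,
$$U_k(\mathrm{IsoSort})=\int_0^1\mathbb E\min\Big\{k,\sum_i\mathbf 1\{S_i>t\}\Big\}\,dt.\tag{7}$$

*Proof of Proposition 3.1.* Fairness follows from Lemmas A.1(a) and A.2.

Consider another rule that is $L$-fair at every length, with scores $T_i$ and tie-breakers $V_i$. By Lemma A.1(b), its functions $G_t$ are $L$-Lipschitz. Let $F_i$ be the distribution function of $T_i$, averaged over $x_i$. Then
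$$R_i=F_i(T_i-)+V_i\big(F_i(T_i)-F_i(T_i-)\big)$$
is uniform and is nondecreasing in the lexicographic order on $(T_i,V_i)$. Let $Q_i$ be the quantile function of $S_i$.

Condition on the other pairs $(T_j,V_j)$. The event $A_i$ that $i$ is in the top $k$ is a lexicographic upper set. So $A_i=\{R_i>1-\mathbb P(A_i)\}$ almost surely. Also, $u(x)=\mathbb P(A_i\mid x_i=x)$ is a fixed mixture of $\nu_x((t,\infty))$ and $\nu_x([t,\infty))$ for some $t$, so it is $L$-Lipschitz. By (6),
$$\mathbb E[f(x_i)\mathbf 1_{A_i}]\le\int_{1-\mathbb P(A_i)}^1Q_i(r)\,dr=\mathbb E[Q_i(R_i)\mathbf 1_{A_i}].$$
Remove the conditioning and sum over $i$. The rule's utility is at most the expected sum of the $k$ largest $Q_i(R_i)$. These variables have the same joint law as the $S_i$, so this bound equals (7). ∎

### A.2 Proof of Theorem 4.1

For $p,y\in[0,1]$, define
$$h(p,y)\triangleq\begin{cases}p,&p\le y/C,\\ py+y(1-y)/C,&y/C\le p\le1-(1-y)/C,\\ y,&p\ge1-(1-y)/C.\end{cases}$$

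**Lemma A.3.** *For $C\ge1$, there is a random $C$-Lipschitz function $\phi:[0,1]\to[0,1]$ with $\mathbb E\phi(p)=p$ and $\mathbb E\min\{\phi(p),y\}=h(p,y)$. In particular, $h(p,y)\le\min\{p,y\}$.*

*Proof.* Let $J$ be a uniformly placed arc of length $1/C$ on $\mathbb R/\mathbb Z$, and set $\phi(p)=C\,|J\cap[0,p]|$. This function is $C$-Lipschitz and has mean $p$. It lies between
$$y_-=\max\{0,1-C(1-p)\}\quad\text{and}\quad y_+=\min\{1,Cp\},$$
which proves the first and third cases.

As $J$ rotates, the overlap stays at its maximum $y_+/C$ for a length $|p-1/C|$. On each side, it falls at unit speed to its minimum $y_-/C$. So for $y_-<y<y_+$,
$$\mathbb P(\phi(p)>y)=|p-1/C|+2(y_+-y)/C=p+(1-2y)/C.$$
Thus $\mathbb E\min\{\phi(p),y\}$ and $py+y(1-y)/C$ have the same derivative in $y$ on this interval. Both equal $p$ at $y_+$. ∎

Let $S$ now be the score of $\mathrm{IsoSort}_{CL}$. With the other items fixed, $\phi(p_i^k(q))$ is $CL$-Lipschitz in $x_i$ by (2). Apply (6), average over $\phi$ and the other items, and sum over $i$:
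$$U_k(\pi)\le\int_0^1\mathbb E\sum_ih\big(p_i^k(q),s_t(x_i)\big)\,dt.\tag{8}$$
For $y\in[0,1]^n$ and independent $B_i\sim\mathrm{Bernoulli}(y_i)$, put
$$\Delta(y)\triangleq\max_{p\in[0,1]^n,\ \sum p_i=k}\ \sum_ih(p_i,y_i)-\mathbb E\min\Big\{k,\sum_iB_i\Big\}.$$
Given $q$, the indicators in (7) are independent with means $s_t(x_i)$. Therefore
$$U_k(\pi)-U_k(\mathrm{IsoSort}_{CL})\le\int_0^1\mathbb E\,\Delta\big(s_t(x_1),\dots,s_t(x_n)\big)\,dt.\tag{9}$$

**Lemma A.4.** *For $C>1$ and every $y$, $\Delta(y)\le\Lambda(C)$.*

*Proof.* We prove a stronger statement by induction on the number of pairs $(p_i,y_i)$. Suppose that $a,b\ge0$ and that $k=\sum_ip_i+(a-b)/C$ is an integer, possibly negative. We claim that
$$\Psi\triangleq\sum_ih(p_i,y_i)+\frac aC-b-\mathbb E\min\Big\{k,\sum_iB_i+N_a-N_b'\Big\}\le\Lambda(C).$$
The lemma is the case $a=b=0$.

With no pairs, $a-b=Ck$, and
$$\Psi=a/C-\mathbb E\min\{k+N_b',N_a\}=\ell\big(|k|,\min\{a,b\}/C\big)\le\Lambda(C).$$
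Otherwise, we remove a pair without decreasing $\Psi$.

*Case 1: some pair has $p\le y/C$.* Lower $y$ to $Cp$. This leaves $h=p$ unchanged and does not increase the expectation. By (P), neither does replacing its Bernoulli variable by a Poisson variable of mean $Cp$. The result is the expression $\Psi$ with this pair deleted and $a$ increased by $Cp$.

*Case 2: some pair has $p\ge1-(1-y)/C$.* Raise $y$ to $y'=1-C(1-p)$. Then $h$ increases by $y'-y$, and the expectation increases by at most $y'-y$. Next replace the Bernoulli variable by one minus a Poisson variable of mean $1-y'$. By (P), this does not increase the expectation. The result is the expression $\Psi$ with the pair deleted, $b$ increased by $1-y'$, and $k$ decreased by $1$.

Both operations preserve the constraint on $k$.

*Case 3: every $p_i$ is strictly inside the middle interval in the definition of $h$.* Keep the $y_i$ fixed. On these intervals, $\Psi$ is affine in the $p_i$. If there are at least two pairs, move $p_1$ and $p_2$ with their sum fixed, without decreasing $\Psi$, until one reaches an endpoint.

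If there is one pair, vary $(p,a)$ with $p+a/C$ fixed. By (P), $\Psi$ is convex along this segment. We may therefore move until $p$ reaches an endpoint or $a=0$. In the latter case, vary $(p,b)$ with $p-b/C$ fixed, until $p$ reaches an endpoint or $b=0$. If $a=b=0$, then $p=k$ is an integer and cannot be interior. In all cases, we arrive at Case 1 or Case 2. ∎

By (9) and Lemma A.4, the loss at each cutoff is at most $\Lambda(C)$. Summing with coefficients $w_k-w_{k+1}$ gives the bound for $U_w$. Together with (5), this proves Theorem 4.1. ∎

*Proof of Proposition 4.4.* Let $Y=\sum_iy_i$ and $\gamma_k=\mathbb E\min\{k,N_k\}/k=1-k^ke^{-k}/k!$. By (P) and monotonicity,
$$\mathbb E\min\Big\{k,\sum_iB_i\Big\}\ge\mathbb E\min\{k,N_Y\}\ge\gamma_k\min\{k,Y\}\ge\gamma_k\sum_ih(p_i,y_i).$$
Now use (7) and (8) with $C=1$. In the i.i.d. instance of Section 5.1, the listwise utility tends to $k$, while pointwise utility is at most $k\gamma_k+o(1)$. Finally, $k(1-\gamma_k)\sim\sqrt{k/(2\pi)}$. ∎

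### A.3 Proof of Proposition 4.2

Put $b=C\lambda$, $a=b+Cj$, $\gamma=1-1/C$, and $D=N'_a-N_b-j$. The variance of $D$ is $v=a+b$. The identity $2\min\{x,y\}=x+y-|x-y|$ gives
$$\ell(j,\lambda)=\tfrac12\big(\mathbb E|D|-\gamma v\big).\tag{10}$$
Since $0\le\mathbb ED=\gamma Cj\le\gamma v$,
$$\mathbb E|D|\le\sqrt{v+\gamma^2v^2}\le\gamma v+\frac1{2\gamma}.$$
Hence $\Lambda(C)\le1/(4\gamma)$.

As $C\downarrow1$, take $j=\lceil(C-1)^{-2}\rceil$. Then $(j-N_{Cj})/\sqrt j$ converges in law to $\mathcal N(-1,1)$, so
$$\ell(j,0)=\Omega\big(1/(C-1)\big).\tag{11}$$

Now let $C\ge2$. For fixed $j$, the derivative of (10) in $b$ is $\mathbb P(D=0)-\gamma$. If $a\ge1$, then $D$ has an independent Poisson summand of mean $1$, so $\mathbb P(D=0)\le1/e<\gamma$. Only two families remain.

*The family $j\ge1$, $\lambda=0$.* For integers $m$, we have $m_+\le C^{m-1}$. Hence
$$\ell(j,0)\le C^{-1}(Ce^{1-C})^j\le e^{1-C}.$$
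At $C=2$, the exact values for $j=1,2,3,4$ are $e^{-2}$, $6e^{-4}$, $33e^{-6}$ and $\frac{532}3e^{-8}$. For $j\ge5$, the bound is at most $16e^{-5}$. The largest of these numbers is $e^{-2}$.

*The family $j=0$, $b\le1$.* Here
$$\ell=b/C-\sum_{m\ge1}\mathbb P(N_b\ge m)^2\le b/C-(1-e^{-b})^2.$$
At $C=2$, the right side is nondecreasing in $b$, and at $b=1$ it is less than $0.101<e^{-2}$. So $\Lambda(2)=e^{-2}$.

The sum is at least $b^2/4$ and equals $b^2+O(b^3)$. Thus $\ell>0$ requires $b\le4/C$, and the supremum over this family is $(1+o(1))/(4C^2)$. This dominates the first family as $C\to\infty$. ∎

### A.4 Proof of Theorem 4.3

All claims except the last upper bound follow from (5), (11), Theorem 4.1 and Proposition 4.2. Let $C\ge1120$, and set
$$c=C-1,\qquad\eta=e^{-(\sqrt c-1)^2}\le e^{-C+2\sqrt C}.$$
By (9), it suffices to show that $\mathbb E\Delta(y)\le2\eta$ when the $y_i$ are i.i.d.

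**Step 1: a deterministic bound.** Sort $y_1\ge\dots\ge y_n$, and put
$$a=\sum_{i>k}y_i,\quad b=\sum_{i\le k}(1-y_i),\quad m=\min\{a,b\},\quad M=\max\{a,b\}.$$
The function $\Gamma(a,b)=\mathbb E\min\{N_a,N_b'\}$ is symmetric, increasing and separately concave. By (P),
$$\mathbb E\min\Big\{k,\sum_iB_i\Big\}=k-b+\mathbb E\min\Big\{\sum_{i>k}B_i,\sum_{i\le k}(1-B_i)\Big\}\ge k-b+\Gamma(m,M).$$

On the other hand, $\sum_ih(p_i,y_i)\le\min\{k,\sum_iy_i\}=k-b+m$. The successive slopes of $h(\cdot,y)$ are $1,y,0$. For $\theta\in[y_{k+1},y_k]$, maximizing each $h(p_i,y_i)-\theta p_i$ therefore gives
$$\sum_ih(p_i,y_i)\le k-b+\frac{(1-\theta)a+\theta b}C.$$
If $a\ge b$, choose $\theta=y_k$, so that $1-\theta\le b$. Otherwise, choose $\theta=y_{k+1}\le a$. We obtain
$$\Delta\le\min\Big\{m,\frac MC,\frac{m(M+1)}C\Big\}-\Gamma(m,M).\tag{12}$$

**Step 2: the case $M\ge1/2$.** With $\bar m=\min\{m,1\}$, we claim that
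$$\Delta\le2\eta-\bar m\,e^{-M}/5.\tag{13}$$
Note that $e^{-c}\le\eta$, and that for $u\ge1$,
$$u-\Gamma(u,cu)=\mathbb E(N_u-N'_{cu})_+\le\mathbb E(\sqrt c)^{N_u-N'_{cu}}=\eta^u\le\eta.$$

Suppose $M\ge c$. If $m\le1$, then (12) gives $\Delta\le m(1-\Gamma(1,c))\le\eta$. If $m>1$, it gives $\Delta\le u-\Gamma(u,cu)\le\eta$ with $u=\min\{m,M/c\}$. Either bound implies (13).

Suppose $1/2\le M\le c$. Then (12) gives
$$\Delta\le\bar m\big((M+1)/C-\Gamma(1,M)\big).$$
The function $F(M)=\Gamma(1,M)-(M+1)/C-e^{-M}/5$ is concave, and $F(c)\ge-2\eta$. Also $F(1/2)>0$, because $\Gamma(1,1/2)\ge(1-e^{-1})(1-e^{-1/2})>0.24$. So $F\ge-2\eta$ on the whole interval, which proves (13).

**Step 3: locating the remaining loss.** Call $y_i$ high if $y_i>1/2$ and low otherwise. Let $H$ count the high entries, and define
$$\alpha=\sum_{\rm low}y_i,\qquad\beta=\sum_{\rm high}(1-y_i),\qquad W=e^{-\alpha-\beta}.$$
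Let $\alpha^\circ$ and $\beta^\circ$ be the same sums with their largest terms removed.

- If $M<1/2$, then $H=k$, $(a,b)=(\alpha,\beta)$ and $W>1/e$. Also, (12) gives $\Delta\le3m/(2C)$.
- If $H=k-1$, then $a=\alpha^\circ$ and $1/2\le b\le1+\beta$. So (13) applies, with $e^{-M}\ge W/e$ and $\bar m\ge\min\{\alpha^\circ,1\}/2$.
- If $H=k+1$, then $b=\beta^\circ$ and $1/2\le a\le1+\alpha$. The same bounds hold with $\beta^\circ$ in place of $\alpha^\circ$.

In all other cases, (13) gives $\Delta\le2\eta$. Thus, for every $y$,
$$\Delta\le2\eta+W\Big[\frac5C\min\{\alpha,\beta,1\}\mathbf 1_{H=k}-\frac{\min\{\alpha^\circ,1\}\mathbf 1_{H=k-1}+\min\{\beta^\circ,1\}\mathbf 1_{H=k+1}}{28}\Big].\tag{14}$$

**Step 4: averaging.** Reweight the law of the unsorted vector $y$ by $W/\mathbb EW$. Since $W=\prod_ie^{-\min\{y_i,1-y_i\}}$, the entries remain i.i.d. It suffices to show that the bracket in (14) has nonpositive mean under this law.

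Let $P_j=\mathbb P(H=j)$. We may assume $P_k>0$. Since $H$ is binomial,
$$\frac{P_k^2}{P_{k-1}P_{k+1}}=\frac{(k+1)(n-k+1)}{k(n-k)}\le4.$$
Put
$$J_-=\mathbb E[\min\{\alpha^\circ,1\}\mid H=k-1],\qquad J_+=\mathbb E[\min\{\beta^\circ,1\}\mid H=k+1].$$

Let $\alpha',\alpha''$ be independent sums of $\lceil(n-k)/2\rceil$ independent low entries each. Given $H=k$, the sum $\alpha$ is stochastically at most $\alpha'+\alpha''$. Given $H=k-1$, the low entries contain two disjoint blocks of this size. Removing one entry leaves a block intact, so $\alpha^\circ$ is stochastically at least $\min\{\alpha',\alpha''\}$. Therefore
$$\int_0^1\mathbb P(\alpha>s\mid H=k)^2ds\le4\int_0^1\mathbb P(\alpha'>s/2)^2ds\le8\,\mathbb E\min\{\alpha',\alpha'',1\}\le8J_-.$$
The same argument bounds the corresponding integral for $\beta$ by $8J_+$.

Given $H=k$, the sums $\alpha$ and $\beta$ are independent. By the Cauchy–Schwarz and AM–GM inequalities,
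$$P_k\,\mathbb E[\min\{\alpha,\beta,1\}\mid H=k]\le8P_k\sqrt{J_-J_+}\le8\,(P_{k-1}J_-+P_{k+1}J_+).$$
Since $40/C\le1/28$, the bracket in (14) has nonpositive mean. Hence $\mathbb E\Delta\le2\eta$ under the original law. ∎
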